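# On the Pointwise Invariance of the Prediction Error of Solomonoff's Universal Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an invariance theorem for the individual predictions of Solomonoff's unnormalised universal mixture. For any two universal mixtures there is a constant such that, after every history and against every distribution of the next symbols, their Kullback–Leibler errors differ by at most that factor. The same holds for their Hellinger errors. No computability or randomness of the data is assumed. The reason is that the probability a mixture leaves unassigned bounds its disagreement with every universal lower semicomputable semimeasure.

We also answer two questions of Lattimore and Hutter about convergence to the Lebesgue measure. Every universal lower semicomputable semimeasure converges on all sequences that are computably random relative to the halting problem, but each fails on some sequence that is Schnorr random relative to it, and hence weakly 2-random. Finally, a Martin-Löf random sequence on which errors of a fixed size have positive lower density must compute the halting problem.

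*Keywords:* Solomonoff induction; invariance theorem; algorithmic randomness; semimeasures.

## 1. Introduction

Solomonoff's predictor assigns probability $M(b|x)=M(xb)/M(x)$ to the event that a string $x$ is followed by the symbol $b$, where $M$ is a Bayesian mixture of all lower semicomputable semimeasures. If the data are sampled from a computable measure, these predictions converge to the true probabilities almost surely [14]. There are many such mixtures, and choosing one amounts to choosing a universal machine [17].

The usual defence of this arbitrary choice is that any two mixtures $M$ and $M'$ agree up to a constant factor [19]. That controls their cumulative log-loss, but it says little about a single prediction. It allows $M(1|x)$ to be very close to the truth while $M'(1|x)$ is far from it. The standard results saying that different mixtures eventually agree hold only with probability one; see [13] for a discussion.

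The difficulty is visible in the study of individual sequences. Hutter and Muchnik [4] constructed one universal semimeasure that fails to converge on a Martin-Löf random sequence. Lattimore and Hutter [6] needed new arguments to show that every universal mixture fails, with errors of positive upper density. On the positive side, all universal semimeasures converge on 2-random sequences [11] and on some sequences that are not random at all [6]. Certain other predictors converge on all Martin-Löf random sequences [4, 10].

Our main result is that the error of each single prediction is independent of the mixture, up to a constant factor. For universal mixtures $M$ and $M'$ there is a $c$ such that, for **every** string $x$ and **every** probability distribution $p$,
$$c^{-1}\,\mathrm{KL}\big(p,M(\cdot|x)\big)\;\le\;\mathrm{KL}\big(p,M'(\cdot|x)\big)\;\le\;c\,\mathrm{KL}\big(p,M(\cdot|x)\big).$$
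One constant serves for all prediction horizons. Thus convergence of the predictive distribution, and its rate in this loss, do not depend on the machine for any source or any individual sequence.

The theorem concerns unnormalised mixtures, and it rests on the fact that they are not measures. The gap $1-M(0|x)-M(1|x)$ has been interpreted as a probability of death [9] and as ignorance [18]. We show that, up to a constant, it bounds the squared Hellinger distance from $M$ to every other universal semimeasure. On a sequence that is random for a computable measure, the gap equals the Hellinger error of $M$ up to a factor that depends on the sequence and the measure, but not on time.

We then turn to the problems left open in [6]. Lattimore and Hutter asked about the set of sequences on which all universal semimeasures converge to $\frac12$. We show that it is exactly the set on which the full predictive distribution of any one mixture does so. They also asked whether some universal semimeasure, not necessarily a mixture, converges on all Martin-Löf random sequences, or on an intermediate class such as the weakly 2-random sequences. None does, even for Schnorr randomness relative to the halting problem, whereas computable randomness relative to it always suffices.

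After fixing notation (Section 2) we prove the invariance theorem (Section 3) and apply it to arbitrary sequences (Section 4). We then locate the amount of randomness needed for convergence (Section 5) and relate the frequency of errors to information about the halting problem (Section 6). Section 7 lists the remaining questions.

## 2. Notation

Background can be found in [3, 7]. The main symbols are collected in Appendix B.

**Strings.** Let $\mathcal B=\{0,1\}$, and let $\mathcal B^*$ and $\mathcal B^\infty$ be the sets of finite and infinite binary strings. We write $\epsilon$ for the empty string, $\ell(x)$ for length, $x\sqsubseteq y$ for the prefix relation, $x_{1:n}=x_1\cdots x_n$ and $x_{<n}=x_{1:n-1}$. The set of infinite extensions of $x$ is $[x]$. The Lebesgue measure is $\lambda$, so $\lambda(x)=2^{-\ell(x)}$. Set difference is written $A-B$, and $\log$ has base 2.

**Semimeasures and mixtures.** A semimeasure is a function $\nu:\mathcal B^*\to[0,1]$ with $\nu(x)\ge\nu(x0)+\nu(x1)$. A *universal semimeasure* $\xi$ is a lower semicomputable semimeasure that dominates every other one up to a constant factor. A *universal mixture*, or simply a mixture, is
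$$M=\sum_i w_i\nu_i,$$
where $\nu_1,\nu_2,\dots$ is an effective enumeration of all lower semicomputable semimeasures and the weights are positive, uniformly lower semicomputable and sum to at most 1. Every mixture is universal. On non-empty strings, the mixtures are exactly the output distributions of monotone machines that are universal by adjunction [17, Thm. 14].

**Predictions and the gap.** For $\nu(x)>0$ let $\nu(y|x):=\nu(xy)/\nu(x)$. A *horizon* is a non-empty prefix-free set $S\subseteq\mathcal B^*$, for example $\mathcal B^k$. Given $S$, the prediction $\nu(\cdot|x)$ is the vector $(\nu(y|x))_{y\in S}$, and its *gap* is
$$g_\nu(x):=1-\sum_{y\in S}\nu(y|x)\ \ge 0.$$
Unless a horizon is mentioned, $S=\mathcal B$. The normalisation of a universal $\xi$ is the measure with conditionals $\xi_{\rm norm}(b|x):=\xi(b|x)/(1-g_\xi(x))$. Since $\xi(\epsilon)\le1$,
$$\xi_{\rm norm}(x)\ \ge\ \xi(x)\prod_{t=1}^{\ell(x)}\big(1-g_\xi(x_{<t})\big)^{-1}.\tag{1}$$

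We say that $\xi$ *converges* to $\mu$ on $\omega$ if $\xi(b|\omega_{<n})-\mu(b|\omega_{<n})\to0$ for both $b\in\mathcal B$. It converges *on-sequence* if this holds for $b=\omega_n$.

**Errors.** Let $p,q,r$ be non-negative vectors indexed by $S$, where $p$ has sum 1 and $q,r$ have sum at most 1. Define
$$\|q-r\|:=\sum_y|q_y-r_y|,\qquad h(q,r):=\sum_y(\sqrt{q_y}-\sqrt{r_y})^2,$$
$$\mathrm{He}(p,q):=2-2\sum_y\sqrt{p_yq_y},\qquad \mathrm{KL}(p,q):=\sum_y p_y\ln\frac{p_y}{q_y}.$$
The *Hellinger error* $\mathrm{He}$ is the squared Hellinger distance when the missing mass of $q$ counts as one more outcome. The quantity $\mathrm{KL}$ is the expected excess log-loss of predicting $q$ when the truth is $p$.

**Lemma 1.** *Let $p,q,r$ be as above and $g:=1-\sum_yq_y$. Then*

(i) $g\le h(p,q)+g=\mathrm{He}(p,q)\le\mathrm{KL}(p,q)$,

(ii) $\|q-r\|\le2\sqrt{h(q,r)}$ *and* $\mathrm{He}(p,q)\le2\|p-q\|$,

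(iii) $h(p,r)\le2h(p,q)+2h(q,r)$.

*Proof.* For (i), expand the squares and use $\ln(1/u)\ge2(1-\sqrt u)$. The first part of (ii) is Cauchy–Schwarz. The second holds because both $h(p,q)$ and $g$ are at most $\|p-q\|$. Part (iii) follows from $(u+v)^2\le2u^2+2v^2$. ∎

**Randomness.** For a computable measure $\mu$, a sequence $\omega$ is *$\mu$-random* (in the sense of Martin-Löf) if $M(\omega_{1:n})=O(\mu(\omega_{1:n}))$. The following notions refer to $\lambda$, and $\emptyset'$ is the halting problem.

- $\omega$ is *weakly 2-random* if it lies in no null $\Pi^0_2$ class.
- $\omega$ is *$\emptyset'$-Schnorr random* if $\omega\notin\bigcap_iU_i$ for every $\emptyset'$-Schnorr test. Such a test is a uniformly $\Sigma^0_1(\emptyset')$ sequence of open sets whose measures $\lambda(U_i)\le2^{-i}$ are uniformly $\emptyset'$-computable.
- $\omega$ is *$\emptyset'$-computably random* if every non-negative $\emptyset'$-computable martingale is bounded on $\omega$.

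With 2-randomness meaning Martin-Löf randomness relative to $\emptyset'$, the standard implications are [1, 3]
$$\text{2-random}\Rightarrow\emptyset'\text{-computably random}\Rightarrow\emptyset'\text{-Schnorr random}\Rightarrow\text{weakly 2-random}\Rightarrow\lambda\text{-random}.$$

**Complexity.** We write $K$ for prefix complexity, $K^\omega$ for its version with oracle $\omega$, and $\Omega$ for Chaitin's halting probability. Recall that $\Omega$ is irrational, lower semicomputable and Turing equivalent to $\emptyset'$.

## 3. Pointwise Invariance

**Theorem 2.** *Let $M$ be a universal mixture and $\xi$ a universal semimeasure. There is a constant $c$ such that for every string $x$, every horizon $S$ and every probability vector $p$ on $S$,*
$$\mathrm{He}\big(p,\xi(\cdot|x)\big)\le c\,\mathrm{He}\big(p,M(\cdot|x)\big),\qquad \mathrm{KL}\big(p,\xi(\cdot|x)\big)\le c\,\mathrm{KL}\big(p,M(\cdot|x)\big).$$
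*If $\xi$ is also a mixture, then the same bounds hold with $M$ and $\xi$ exchanged.*

The proof has two ingredients. The first is that a mixture inherits the missing mass of its components. This observation underlies [17, Lem. 15] and [6, Thm. 4].

**Lemma 3.** *Let $M$ be a universal mixture and $\nu$ a lower semicomputable semimeasure. There is a $w>0$ such that $M(x)g_M(x)\ge w\,\nu(x)g_\nu(x)$ for all horizons and all $x$ with $\nu(x)>0$.*

*Proof.* We have $M(x)g_M(x)=\sum_iw_i\big(\nu_i(x)-\sum_{y\in S}\nu_i(xy)\big)$. Every term is non-negative, and $\nu$ is one of the $\nu_i$. ∎

The second ingredient is the geometric mean, whose connection with the Hellinger distance is classical [5, 16] and is also used in [4]. Here we leave the mean unnormalised. It is then lower semicomputable, and so it is itself a component of $M$.

**Theorem 4.** *Let $M$ be a universal mixture and $\nu$ a lower semicomputable semimeasure. There is a constant $c$ such that for all horizons and all $x$ with $\nu(x)>0$,*
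$$h\big(M(\cdot|x),\nu(\cdot|x)\big)+g_\nu(x)\ \le\ c\,\sqrt{\frac{M(x)}{\nu(x)}}\;g_M(x).$$

*Proof.* Let $\rho(x):=\sqrt{M(x)\nu(x)}$. This function is lower semicomputable. It is a semimeasure because, by Cauchy–Schwarz,
$$\rho(x0)+\rho(x1)\le\sqrt{(M(x0)+M(x1))(\nu(x0)+\nu(x1))}\le\rho(x).$$
Put $q:=M(\cdot|x)$ and $r:=\nu(\cdot|x)$. Then
$$h(q,r)+g_M(x)+g_\nu(x)\overset{(a)}=2-2\sum_y\sqrt{q_yr_y}\overset{(b)}=2g_\rho(x)\overset{(c)}\le\frac2w\,\frac{M(x)}{\rho(x)}\,g_M(x),$$
where (a) expands the squares, (b) uses $\rho(y|x)=\sqrt{q_yr_y}$, and (c) is Lemma 3 for $\rho$. Finally, $M(x)/\rho(x)=\sqrt{M(x)/\nu(x)}$. ∎

*Proof of Theorem 2.* Choose $a\ge1$ with $a^{-1}\le M/\xi\le a$, and put $q:=M(\cdot|x)$ and $r:=\xi(\cdot|x)$. By Theorem 4 there is a $c_1\ge1$, independent of $x$ and $S$, such that
$$h(q,r)+g_\xi(x)\le c_1\,g_M(x).\tag{2}$$
Lemma 1(i,iii) now gives
$$\mathrm{He}(p,r)\le2h(p,q)+2h(q,r)+g_\xi(x)\le2h(p,q)+2c_1g_M(x)\le2c_1\mathrm{He}(p,q).$$

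For the second bound we may assume $\mathrm{KL}(p,q)<\infty$. Then
$$\begin{aligned}
\mathrm{KL}(p,r)-2\,\mathrm{KL}(p,q)&=\sum_{y:p_y>0}p_y\ln\frac{q_y^2}{p_yr_y}\ \overset{(a)}\le\ \sum_y\frac{q_y^2}{r_y}-1\\
&\overset{(b)}=\sum_y\frac{(q_y-r_y)^2}{r_y}-2g_M(x)+g_\xi(x)\\
&\overset{(c)}\le(a+1)^2h(q,r)+g_\xi(x)\\
&\overset{(d)}\le(a+1)^2c_1\,\mathrm{KL}(p,q).
\end{aligned}$$
Here (a) uses $\ln u\le u-1$ and (b) expands the square. For (c), note that $q_y/r_y\le a^2$, so $(\sqrt{q_y}+\sqrt{r_y})^2\le(a+1)^2r_y$. Step (d) combines Eq. 2 with Lemma 1(i). The last claim of the theorem follows by symmetry. ∎

**Corollary 5.** *Let $x^1,x^2,\dots$ be any strings and $p^1,p^2,\dots$ any probability vectors on $\mathcal B$. If $\|M(\cdot|x^n)-p^n\|\to0$ for one universal mixture $M$, then the same holds for every universal semimeasure and for its normalisation.*

*Proof.* By Lemma 1, the norm tends to zero if and only if the Hellinger error does, and in that case so does the gap. Apply Theorem 2. ∎

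For example, the counterexample of Hutter and Muchnik [4] for one universal semimeasure is automatically a counterexample to convergence for all mixtures. This recovers Theorem 4 of [6].

On random sequences the gap determines the size of the error.

**Corollary 6.** *Let $M$ be a universal mixture, $\mu$ a computable measure and $\omega$ a $\mu$-random sequence. There is a constant $c$ such that for all $n$ and all horizons,*
$$g_M(\omega_{<n})\ \le\ \mathrm{He}\big(\mu(\cdot|\omega_{<n}),M(\cdot|\omega_{<n})\big)\ \le\ c\,g_M(\omega_{<n}).$$

*Proof.* The ratio $M/\mu$ is bounded along $\omega$. Use Theorem 4 with $\nu=\mu$, together with Lemma 1(i). ∎

In particular, the true probabilities lie within $O(\sqrt{g_M})$ of the predicted ones. The exponent $\frac12$ cannot be increased. To see this, take a rational $\gamma>\frac12$ and let $\mu(1|x):=\frac12+\frac14(\ell(x)+1)^{-\gamma}$. The biases are square-summable, so $\mu$ is equivalent to $\lambda$ [5], and almost every $\omega$ is random for both measures. If $M$ were within $O(g_M^\gamma)$ of both along $\omega$, then $g_M(\omega_{<n})$ would be at least a constant times $1/n$. But the gaps are almost surely summable, by Theorem 10(i) below.

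Theorem 2 is false for normalised mixtures: take $p=M_{\rm norm}(\cdot|x)$ at a string where two normalised mixtures differ. The assumption that $M$ is a mixture is also needed (Proposition 13).

## 4. Convergence on Arbitrary Sequences

A small gap forces all universal semimeasures to agree. For a converse we use two mixtures that look one step ahead.

**Definition 7.** For a universal mixture $M$ and $j\in\{0,1\}$ let
$$\nu^j(x):=\begin{cases}M(x0)+M(x1)&\text{if }\ell(x)\equiv j\pmod 2,\\ M(x)&\text{otherwise,}\end{cases}\qquad M^j:=\tfrac12(M+\nu^j).$$

The function $\nu^j$ is lower semicomputable, and $\nu^j(x0)+\nu^j(x1)\le M(x0)+M(x1)\le\nu^j(x)$. Hence $M^j$ is a universal mixture, obtained by halving all weights and adding $\frac12$ to a weight of $\nu^j$. If $\ell(x)\equiv j$, then $M^j(xb)=M(xb)$ and $M^j(x)=M(x)(1-g_M(x)/2)$, so
$$M^j(b|x)=\frac{M(b|x)}{1-g_M(x)/2}.\tag{3}$$

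**Theorem 8.** *Let $M$ be a universal mixture and $\omega\in\mathcal B^\infty$ arbitrary.*

(i) *If $g_M(\omega_{<n})\to0$, then $\|\xi(\cdot|\omega_{<n})-M(\cdot|\omega_{<n})\|\to0$ for every universal semimeasure $\xi$.*

(ii) *If this conclusion holds for $\xi=M^0$ and $\xi=M^1$, and $\limsup_ng_M(\omega_{<n})<1$, then $g_M(\omega_{<n})\to0$.*

*Proof.* Part (i) follows from Eq. 2 and Lemma 1(ii). For (ii), let $g:=g_M(x)$ and $j\equiv\ell(x)$. By Eq. 3,
$$\|M^j(\cdot|x)-M(\cdot|x)\|=\frac{g(1-g)}{2-g}\ge\frac{g(1-g)}2.\qquad∎$$

Lattimore and Hutter define $\mathcal C$ as the set of sequences on which every universal semimeasure converges on-sequence to $\lambda$. They show that $\mathcal C$ neither contains nor is contained in the set of $\lambda$-random sequences. The next theorem shows that any single mixture determines it.

**Theorem 9.** *For a universal mixture $M$ and an arbitrary $\omega\in\mathcal B^\infty$ the following are equivalent.*

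(i) $\omega\in\mathcal C$.

(ii) *$M$, $M^0$ and $M^1$ converge on-sequence to $\lambda$ on $\omega$.*

(iii) *$M$ converges to $\lambda$ on $\omega$.*

(iv) *Every universal semimeasure, and its normalisation, converges to $\lambda$ on $\omega$.*

*Proof.* The implications (iv)⇒(i)⇒(ii) are immediate, and (iii)⇒(iv) is Corollary 5. Assume (ii). Eq. 3 with $x=\omega_{<n}$ and $b=\omega_n$ gives $g_M(\omega_{<n})\to0$. Since $M(\omega_n|\omega_{<n})\to\frac12$, the probability of the other symbol also tends to $\frac12$. ∎

## 5. Convergence on Random Sequences

In this section the predictor need not be a mixture.

**Theorem 10.** *Let $\xi$ be any universal semimeasure.*

(i) *If $\omega$ is $\emptyset'$-computably random, then $\xi$ and $\xi_{\rm norm}$ converge to $\lambda$ on $\omega$, and $\sum_ng_\xi(\omega_{<n})<\infty$.*

(ii) *There is a $\emptyset'$-Schnorr random $\omega$ such that*
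$$\liminf_{n\to\infty}\xi(\omega_n|\omega_{<n})\le\tfrac14\qquad\text{and}\qquad\limsup_{n\to\infty}\xi_{\rm norm}(\omega_n|\omega_{<n})>\tfrac12.$$

The sequence in (ii) is weakly 2-random, and hence $\lambda$-random. So part (ii) gives a negative answer to the first question of [6, §7], and to the second for every class containing the $\emptyset'$-Schnorr random sequences. Part (i) is a routine sharpening of the result for 2-randomness [11], included to mark the boundary.

*Proof of Theorem 10(i).* A non-negative computable martingale has a finite limit along each computably random sequence [3, Thm. 7.1.3], and this relativises. Apply it to the $\emptyset'$-computable martingale $\xi_{\rm norm}/\lambda$. The limit is positive because $\xi_{\rm norm}\ge\xi$ and $\xi$ dominates $\lambda$. Therefore $\xi_{\rm norm}(\omega_n|\omega_{<n})\to\frac12$. Moreover $\xi_{\rm norm}/\xi$ is bounded along $\omega$, so the gaps are summable by Eq. 1. Convergence of $\xi$ follows. ∎

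For part (ii) we cannot use Lemma 3. Instead we build a semimeasure that holds back its mass at certain strings $y$. If $\xi$ assigns too much mass to $y1$, our semimeasure sends almost everything to $y0$. Such waiting moves are familiar from games on semimeasures, as in [2]. We also let most waits be cancelled, so that the surviving ones are too sparse for a $\emptyset'$-Schnorr test to exploit.

Lemma 18 in the appendix provides a recursively enumerable set $W$ of pairs with two properties.

- For each $e$ there is at most one $s$ with $(e,s)\notin W$. We call it $s_e$.
- For each total $\emptyset'$-computable $f$ there are infinitely many $e$ such that $s_e$ exists and $s_e\ge f(e)$.

**Definition 11.** Let $k\ge2$ and $\theta:=k^{-3}$. Divide the positions $1,2,\dots$ into consecutive blocks $I_{e,s}$ of length $e+k$, for $e>k$ and $s\ge0$, ordered by $e+s$ and then by $s$. Thus $I_{e,s}$ lies beyond position $s$. A *boundary string* is $\epsilon$ or a string that ends where a block ends.

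We define a partial computable function $d$ on boundary strings, starting with $d(\epsilon):=1$. Suppose $d(x)$ has been defined and the next block is $I_{e,s}$. We call $y:=x0^e$ a *probe*, and $m(y):=d(x)\lambda(y)$ its mass. Set $d(xu):=d(x)$ for $u=0^e1^k$ and for all $u\in\mathcal B^{e+k}$ that do not begin with $0^e$. Then wait for one of the following events, and act only on the first one observed.

1. The pair $(e,s)$ is enumerated into $W$. Then $y$ is *released*, and $d(yv):=d(x)$ for all $v\in\mathcal B^k$.
2. The inequality $\xi(y1)>\theta\,m(y)/4$ is verified. Then $y$ is *triggered*, and $d(y0v):=2(1-2^{-k})\,d(x)$ for all $v\in\mathcal B^{k-1}$.

If neither event occurs, $y$ is *stuck*. All other values of $d$ remain undefined.

On boundary strings let $\nu_k:=d\lambda$, reading undefined values of $d$ as 0. For any other string $z$, let $x$ be its longest boundary prefix and $I_{e,s}$ the block following $x$. If $z\sqsubseteq x0^e$, set $\nu_k(z):=d(x)\lambda(z)$. Otherwise let $\nu_k(z)$ be the sum of $\nu_k$ over the extensions of $z$ to the end of that block.

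By construction $\nu_k(z)=\nu_k(z0)+\nu_k(z1)$, except at stuck probes, where the left side is larger. So the $\nu_k$ are uniformly lower semicomputable semimeasures, and $\xi$ dominates $\sum_{k\ge2}k^{-2}\nu_k$. We may therefore fix $k$ so large that, with $\nu:=\nu_k$,
$$\xi\ge\theta\nu\qquad\text{and}\qquad\theta/8>2^{1-k}.\tag{4}$$

If $y$ is stuck, then $\xi(y1)\le\theta m(y)/4$, while $\xi(y)\ge\theta m(y)$ and $\xi(y1^k)\ge\theta2^{-k}m(y)$. Hence
$$\xi(1|y)\le\tfrac14\qquad\text{and}\qquad\xi(1^{k-1}|y1)\ge2\cdot2^{-(k-1)}.\tag{5}$$
We next show that $\xi$ cannot afford to trigger probes everywhere.

**Lemma 12.** *There is a boundary string $\sigma$ with $d(\sigma)$ defined such that the set*
$$V_\sigma:=\bigcup\{[y]:y\text{ is a triggered probe and }\sigma\sqsubseteq y\}$$
*has measure at most $\lambda(\sigma)/2$.*

*Proof.* Suppose not. Let $R$ be the infimum of $\xi(\sigma)/\nu(\sigma)$ over the domain of $d$. Taking $\sigma=\epsilon$ shows $R\le1$.

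Fix any $\sigma$ in the domain of $d$. Among the prefix-minimal triggered probes extending $\sigma$, choose a finite set $Y$ that covers more than half of $[\sigma]$. The value of $d$ changes only after a triggered probe, so $m(y)=d(\sigma)\lambda(y)$ for $y\in Y$. Thus
$$\nu(\sigma)/2<\sum_{y\in Y}m(y)\le\nu(\sigma).$$

Take a boundary length $n$ exceeding the length of every member of $Y$. Let $Z$ be the set of strings of length $n$ that extend $\sigma$ and extend no $y1$ with $y\in Y$. The mass of $\nu$ above $\sigma$ can miss $Z$ in two ways.

- It can be lost at a stuck probe. These occur only in the blocks $I_{e,s_e}$, and the probes above $\sigma$ in one such block have total mass at most $2^{-e}\nu(\sigma)$. Summing over $e>k$ gives at most $2^{-k}\nu(\sigma)$.
- It can pass through some $y1$ with $y\in Y$. Since $\nu(y1)=2^{-k}m(y)$, this also accounts for at most $2^{-k}\nu(\sigma)$.

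Therefore $\sum_{z\in Z}\nu(z)\ge(1-2^{1-k})\nu(\sigma)$, and
$$\xi(\sigma)\overset{(a)}\ge\sum_{z\in Z}\xi(z)+\sum_{y\in Y}\xi(y1)\overset{(b)}\ge R(1-2^{1-k})\nu(\sigma)+\frac\theta8\nu(\sigma)\overset{(c)}\ge\Big(R+\frac\theta8-2^{1-k}\Big)\nu(\sigma).$$
Step (a) holds because the strings involved form a prefix-free set. Step (b) uses the definition of $R$ and the fact that the probes in $Y$ are triggered, and (c) uses $R\le1$. As $\sigma$ was arbitrary, Eq. 4 contradicts the definition of $R$. ∎

*Proof of Theorem 10(ii).* Fix $\sigma$ from Lemma 12 and put $Q_0:=[\sigma]-V_\sigma$. Let $J$ be the set of $e>k$ for which $s_e$ exists and $I_{e,s_e}$ lies beyond $\sigma$. For $e\in J$ define
$$E_e:=\{\omega:\omega\text{ reads }0^e1^k\text{ on }I_{e,s_e}\},$$
$$F_e:=\{\omega:\omega\text{ reads }0^ev\text{ on }I_{e,s_e}\text{ for some }v\ne1^k\}.$$
The set $F:=\bigcup_{e\in J}F_e$ is open and covers at most a fraction $2^{-k}\le\frac14$ of $[\sigma]$. Hence $\lambda(Q_0-F)>0$.

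*Step 1 (errors).* Let $\omega\in Q_0-F$. We check by induction that $d$ is defined on every boundary prefix of $\omega$ extending $\sigma$. A block in which $\omega$ misses the probe causes no difficulty. Suppose $\omega$ passes through the probe $y$ of $I_{e,s}$. This probe is not triggered, because $\omega\notin V_\sigma$. If $(e,s)\in W$, it is therefore released. Otherwise it is stuck and $s=s_e$, so $\omega\notin F_e$ gives $y1^k\sqsubseteq\omega$. In both cases $d$ is defined at the next boundary.

Consequently, whenever $\omega\in E_e$ there is a stuck probe $y$ in $I_{e,s_e}$ with $y1^k\sqsubseteq\omega$. By Eq. 5, one symbol of $\omega$ in that block receives probability at most $\frac14$, and another receives at least $2^{1/(k-1)}/2$. Normalising can only increase the latter. It remains to find a $\emptyset'$-Schnorr random $\omega\in Q_0-F$ that lies in infinitely many $E_e$.

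*Step 2 (conditions).* Call a closed set $Q$ *tame* if there is a total $\emptyset'$-computable $f$ such that, for every $e$, some set determined by the first $f(e)$ bits differs from $Q$ by measure at most $4^{-e}$. Clopen sets are tame, and so are complements of $\Sigma^0_1(\emptyset')$ sets of $\emptyset'$-computable measure. Finite intersections of tame sets are tame. In particular $Q_0$ is tame, because $V_\sigma$ is effectively open.

A *condition* is a tame $Q\subseteq Q_0$ with $\lambda(Q-F)>0$. If $Q$ is a condition and $(U_i)$ is a $\emptyset'$-Schnorr test, then $Q-U_i$ is a condition for all large $i$.

*Step 3 (meeting $E_e$).* Let $Q$ be a condition with witness $f$, and let $\delta:=\lambda(Q-F)$. Infinitely many $e\in J$ satisfy $s_e\ge f(e)$. For such an $e$, choose a set $C$ that is determined by the bits before $I_{e,s_e}$ and differs from $Q$ by measure at most $4^{-e}$. Let $F'$ be the union of the $F_i$ with $i\in J-\{e\}$.

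The event $E_e$ is disjoint from $F_e$. It is independent of $C-F'$, which does not depend on the bits in $I_{e,s_e}$. Therefore
$$\lambda\big((Q\cap E_e)-F\big)\ \ge\ \lambda(E_e)\,\lambda(C-F')-4^{-e}\ \ge\ 2^{-e-k}(\delta-4^{-e})-4^{-e}.$$
This is positive for large $e$. So $Q\cap E_e$ is a condition for infinitely many $e$.

*Step 4 (the sequence).* There are countably many $\emptyset'$-Schnorr tests. Alternate Steps 2 and 3 to obtain conditions $Q_0\supseteq Q_1\supseteq\cdots$ that escape each test in turn and enter infinitely many different $E_e$. The sets $Q_i-F$ are compact, non-empty and nested. Any $\omega$ in their intersection is as required. ∎

Although no universal semimeasure works for all weakly 2-random sequences, each such sequence has one that works for it. This yields a universal semimeasure whose limiting behaviour differs from that of every mixture, an example of the kind requested in [6, §7].

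**Proposition 13.** *For every weakly 2-random $\omega$, some universal semimeasure converges to $\lambda$ on $\omega$. In particular, there is a sequence on which a universal semimeasure converges to $\lambda$ and no universal mixture does.*

*Proof.* Take a mixture $M$ and an integer $c\ge1$ with $M(\omega_{1:n})\le c\lambda(\omega_{1:n})$ for all $n$. Let $T$ be the recursively enumerable set of strings that have a prefix $z$ with $M(z)>c\lambda(z)$, and let $U:=\bigcup_{z\in T}[z]$. Define $\rho(x)$ as the supremum of $\sum_{y\in A}M(y)$ over finite prefix-free sets $A\subseteq T$ of strings $y\sqsupseteq x$. Then $\rho$ is a lower semicomputable semimeasure that equals $M$ on $T$. Hence
$$\xi:=\frac{\rho+c\lambda}{c+1}\ \ge\ \frac M{c+1}$$
is universal.

A minimal element $z$ of $T$ satisfies $M(z)\le2c\lambda(z)$, by comparison with its parent. So $\rho(x)\le2c\,\lambda(U\cap[x])$ for $x\notin T$.

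For rational $\delta>0$, consider the sequences $\alpha\notin U$ with $\lambda(U\cap[\alpha_{1:n}])>\delta2^{-n}$ infinitely often. They form a $\Pi^0_2$ class, which is null by the Lebesgue density theorem (compare [12, §2.1]). Since $\omega\notin U$ is weakly 2-random, we obtain $\rho(\omega_{<n}b)\le\rho(\omega_{<n})=o(2^{-n})$. Thus $\xi(b|\omega_{<n})\to\frac12$ for both $b$.

For the last claim, take the sequence given by Theorem 10(ii) for $M$ and apply Corollary 5. ∎

## 6. The Frequency of Errors

Fix a universal mixture $M$, and for $x$ of length $n$ let
$$G(x):=\sum_{t=1}^ng_M(x_{<t}).$$
By Section 3, this sum controls the total disagreement between universal semimeasures, and also their total error on random sequences. We show that it can be large only if the data reveal a long prefix of $\Omega$.

**Theorem 14.**

(i) *For every string $x$ of length $n\ge2$, we have $K\big(\Omega_{1:\lfloor G(x)\rfloor}\,\big|\,x\big)=O(\log n)$, with a constant independent of $x$.*

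(ii) *If $\omega$ is $\mu$-random for a computable measure $\mu$ and $\liminf_nG(\omega_{1:n})/n>0$, then $\omega$ computes $\emptyset'$.*

**Corollary 15.** *Let $\xi$ be a universal semimeasure.*

(i) *If $\omega$ is any sequence with $\liminf_jK^\omega(\Omega_{1:j})/j>0$, then*
$$\sum_{t\le n}h\big(M(\cdot|\omega_{<t}),\xi(\cdot|\omega_{<t})\big)=O(\log n).$$

(ii) *If $\omega$ is $\mu$-random for a computable $\mu$ and does not compute $\emptyset'$, then for each $\varepsilon>0$ the set $\{n:\|\xi(\cdot|\omega_{<n})-\mu(\cdot|\omega_{<n})\|>\varepsilon\}$ has lower density zero.*

*Proof.* Since $K^\omega(z)\le K(z|\omega_{1:n})+O(\log n)$, the hypothesis of (i) and Theorem 14(i) give $G(\omega_{1:n})=O(\log n)$. Now use Eq. 2. For (ii), Lemma 1, Theorem 2 and Corollary 6 show that $g_M(\omega_{<n})$ is bounded away from zero on the given set. Apply Theorem 14(ii). ∎

The proof of Theorem 14 uses prefixes of $\Omega$ as time bounds, as is customary in algorithmic statistics [15]. Let $\Omega_s$ be computable rationals increasing to $\Omega$, and let $T_j$ be the least $s$ with $\Omega_s\ge0.\Omega_{1:j}$. Then $T_j$ is computable from $\Omega_{1:j}$. Conversely, $\Omega_{1:j}$ is computable from $j$ and any $s\ge T_j$.

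Let $M_s$ be uniformly computable positive rational functions increasing to $M$, and put
$$\Phi_s(x):=\sum_{t=1}^{\ell(x)}\log M_s(x_{1:t}),\qquad\Phi(x):=\lim_s\Phi_s(x).$$

**Lemma 16.** *There is a constant $c_0\ge0$ with the following property. If $\Phi_s(x)\ge\Phi(x)-\Delta$, and $j\ge1$ satisfies $j+2\log j+c_0<G(x)-\Delta$, then $s>T_j$.*

*Proof.* The measures
$$P_r(x):=\prod_{t=1}^{\ell(x)}\frac{M_r(x_{1:t})}{M_r(x_{<t}0)+M_r(x_{<t}1)}$$
are uniformly computable, so $M$ dominates $\sum_r2^{-K(r)}P_r$. Also $K(T_j)\le j+2\log j+O(1)$. Choose $c_0$ such that $M\ge2^{-j-2\log j-c_0}P_{T_j}$ for all $j$. If $T_j\ge s$, then
$$P_{T_j}(x)\overset{(a)}\ge2^{-\Delta}M_{\rm norm}(x)\overset{(b)}\ge2^{G(x)-\Delta}M(x)\overset{(c)}>P_{T_j}(x),$$
which is impossible. In (a), replacing $M$ by $M_{T_j}$ reduces the product of the numerators by a factor of at most $2^\Delta$ and increases no denominator. Step (b) follows from Eq. 1, and (c) from the assumption on $j$. ∎

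*Proof of Theorem 14.* (i) Since $M\le1$ and $M$ dominates $\lambda$, we have $|\Phi(x)|=O(n^2)$. So the integer $z$ with $\Phi(x)-1\le z<\Phi(x)$ has a description of length $O(\log n)$. From $x$ and $z$ we can find an $s$ with $\Phi_s(x)>z$.

Let $j:=\lfloor G(x)-2\log n-c_0-2\rfloor$, which is at most $n$. If $j<1$, then $G(x)=O(\log n)$ and the claim is trivial. Otherwise Lemma 16 with $\Delta=1$ gives $s>T_j$, so $s$ and $j$ yield $\Omega_{1:j}$. The remaining $O(\log n)$ bits can be given explicitly.

(ii) Choose an integer $m$ with $G(\omega_{1:mj})\ge4j$ for all large $j$. The reals $\Psi_j:=\sum_{t\le mj}\log\mu(\omega_{1:t})$ are uniformly computable from $\omega$. The ratio $M/\mu$ is bounded above and away from zero along $\omega$, so there is an integer $a$ with $|\Phi(\omega_{1:mj})-\Psi_j|\le aj$ for all $j$.

Given $j$, run the following search for each integer $i$ with $|i|\le a+1$. Look for an $s$ with $\Phi_s(\omega_{1:mj})>\Psi_j+ij$, and on finding one output the first $j$ bits of $\Omega_s$. For the largest $i$ with $\Psi_j+ij<\Phi(\omega_{1:mj})$ the search succeeds, and for large $j$ Lemma 16 applies with $\Delta=j$.

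Hence for all large $j$, the string $\Omega_{1:j}$ is among at most $2a+3$ strings enumerated uniformly from $\omega$ and $j$. Meyer's theorem [8] states that a sequence is computable if its prefixes have bounded complexity given their length. Relativised to $\omega$, it shows that $\omega$ computes $\Omega$, and therefore $\emptyset'$. ∎

Positive lower density does occur. The proof of [6, Thm. 4] bounds the gap away from zero at every zero of a $\lambda$-random sequence. On the other hand, upper density cannot replace lower density in Corollary 15(ii). This follows from the next result, because weakly 2-random sequences do not compute $\emptyset'$ [3]. Its proof imitates the leftmost-path construction of [4] inside sparse blocks.

**Proposition 17.** *There is a weakly 2-random $\omega$ such that for every universal mixture $M$ there is an $\varepsilon>0$ for which $\{n:g_M(\omega_{<n})\ge\varepsilon\}$ has upper density at least $\frac14$.*

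*Proof.* Let $A_2,A_3,\dots$ be an effective list of the $\Pi^0_1$ classes in which each appears infinitely often. Let $A_{e,s}$ be computable clopen sets that decrease to $A_e$ and are determined by the first $s$ bits. Divide the positions into blocks $I_{e,s}$, for $e\ge2$ and $s\ge0$, in the same order as before. If $m$ positions precede $I_{e,s}$, give it length $e+l$ with $l:=m+e$, so that it ends at position $2l$.

Call $u\in\mathcal B^l$ *bad* for this block if it has fewer than $l/2$ zeros, or if
$$\lambda\big(A_{e,s}-A_e\ \big|\ I_{e,s}\text{ reads }0^eu\big)>2^{-e}.$$
Badness is recursively enumerable. At least half of all $u$ have $l/2$ or more zeros. So if every $u$ is bad, then $\lambda(A_{e,s}-A_e)>4^{-e}/2$. For fixed $e$ this can hold for only finitely many $s$.

We now enumerate the *allowed* contents of each block. Contents of $I_{e,s}$ that do not begin with $0^e$ are always allowed. For each $e$ we maintain a current block, initially $I_{e,0}$, and a pointer $u$, initially $0^l$. At stage $t$ we do the following.

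1. Allow $0^eu$ in the current block, and allow everything in the other blocks $I_{e,s}$ with $s\le t$.
2. If $u$ has been found bad, advance the pointer lexicographically. If $u$ was the last string, make $I_{e,t+1}$ the current block and reset the pointer to its all-zero string.

By the previous paragraph the process settles on a final block, and on a pointer $u_e$ that is not bad. The only contents never allowed are the $0^eu$ with $u>u_e$ in the final blocks.

Let $F_e$ be the event that the final block for $e$ has a content that is never allowed, and $E_e$ the event that it reads $0^eu_e$. The open set $F:=\bigcup_eF_e$ has measure at most $\frac12$. This time a *condition* is a $\Pi^0_1$ class $A$ with $\lambda(A-F)>0$.

If $A=A_e$ and $I_{e,s}$ is the final block for $e$, then independence of the blocks and the fact that $u_e$ is not bad give
$$\lambda(A-F\mid E_e)\ \ge\ \lambda\Big(A_{e,s}-\bigcup_{i\ne e}F_i\Big)-2^{-e}\ \ge\ \lambda(A-F)-2^{-e}.$$
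So if $A$ is a condition, then $A\cap E_e$ is a condition for infinitely many $e$. Likewise, if effectively open sets $U_i$ decrease to a null set, then $A-U_i$ is a condition for large $i$. Starting from $\mathcal B^\infty$, alternating these steps and using compactness, we obtain a weakly 2-random $\omega\notin F$ that lies in infinitely many $E_e$.

Let $\nu(x):=\lambda(x)$ if $x$ is a prefix of a concatenation of allowed contents of the successive blocks, and $\nu(x):=0$ otherwise. This is a lower semicomputable semimeasure that equals $\lambda$ along $\omega$. Suppose $\omega\in E_e$ and $n$ is the position of a zero of $u_e$. Then $\nu(\omega_{<n}1)=0$, so $g_\nu(\omega_{<n})=\frac12$. Since $M/\lambda$ is bounded along $\omega$, Lemma 3 gives $g_M(\omega_{<n})\ge\varepsilon$ for a fixed $\varepsilon>0$. There are at least $l/2$ such positions among the first $2l$. ∎

## 7. Summary

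The Hellinger and Kullback–Leibler errors of the unnormalised universal mixture are independent of the universal machine up to a constant factor, uniformly over histories, horizons and target distributions. Any other universal semimeasure does at least as well, up to such a factor, and some converge where no mixture does. What a mixture offers in return is that its gap bounds its disagreement with all the others, and measures its own error on random data.

For the Lebesgue measure, $\emptyset'$-computable randomness guarantees convergence of every universal semimeasure, while $\emptyset'$-Schnorr randomness guarantees it for none. On weakly 2-random sequences the predictive distribution of a mixture can be wrong by a fixed amount with positive upper density. Positive lower density on a random sequence requires that the sequence compute the halting problem.

**Open Problems.** Two weaker forms of convergence are not covered by Theorem 2.

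1. If one universal mixture converges on-sequence to $\lambda$ on an arbitrary, possibly non-random, sequence, must its gap tend to zero there? By Theorem 9, this would make the on-sequence convergence set of each mixture equal to $\mathcal C$.
2. Is the set of all sequences on which $M_{\rm norm}$ converges to $\lambda$ independent of the mixture $M$?

## Appendix A. Technical Results

**Lemma 18.** *There is a recursively enumerable set $W$ of pairs such that, for each $e$, at most one $s=s_e$ has $(e,s)\notin W$. Moreover, for every total $\emptyset'$-computable $f$, there are infinitely many $e$ such that $s_e$ exists and $s_e\ge f(e)$.*

*Proof.* Let $H_s$ be the part of $\emptyset'$ enumerated by stage $s$. Call $s$ a *candidate* for $e$ if the $e$th oracle machine, with oracle $H_s$ and input $e$, halts within $s$ steps with output at most $s$. This is decidable. Call a candidate *correct* if $H_s$ agrees with $\emptyset'$ on all queries of that computation. This is a $\Pi^0_1$ property. Let $s_e$ be the least correct candidate, if there is one.

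Suppose $s$ is correct. Then a candidate $r<s$ is correct exactly when $H_r$ agrees with $H_s$ on the queries of the computation at stage $r$, and this is decidable. So the relation "$s_e$ exists and equals $s$" is $\Pi^0_1$. Let $W$ be its complement.

A total $\emptyset'$-computable $f$ has infinitely many indices $e$. For each of them all large $s$ are correct candidates, and every correct candidate is at least $f(e)$. ∎

## Appendix B. Table of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal B^*$, $\mathcal B^\infty$ | finite and infinite binary strings |
| $[x]$ | infinite extensions of $x$ |
| $\lambda$, $\mu$ | Lebesgue measure, a computable measure |
| $\nu$, $\rho$ | lower semicomputable semimeasures |
| $\xi$, $\xi_{\rm norm}$ | a universal semimeasure and its normalisation |
| $M$ | a universal mixture |
| $M^0$, $M^1$ | look-ahead mixtures (Definition 7) |
| $S$ | prediction horizon |
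| $g_\nu(x)$ | probability left unassigned by $\nu$ after $x$ |
| $G(x)$ | sum of the gaps of $M$ along $x$ |
| $h$ | squared Hellinger distance between vectors |
| $\mathrm{He}$, $\mathrm{KL}$ | Hellinger and Kullback–Leibler errors |
| $\mathcal C$ | sequences on which all universal semimeasures converge on-sequence to $\lambda$ |
| $K$, $K^\omega$ | prefix complexity, without and with oracle $\omega$ |
| $\emptyset'$, $\Omega$ | halting problem, halting probability |
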